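# Teaching a Two-Layer ReLU Network with a Constant Number of Examples per Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many designed examples are needed to make a two-layer ReLU student, trained to optimality with weight decay, compute a prescribed teacher network with $m$ hidden nodes. The student may be arbitrarily wide. We prove that the answer is $\Theta(m)$ whenever the teacher's weight vectors are in general position. The constants are absolute: they do not depend on the input dimension $d$, the student width, the strength of weight decay, or the signs, sizes and separation of the teacher nodes. Without general position, $O(m)$ examples teach any network to any positive accuracy, and $O(m\min\{m,d\})$ teach it exactly if its nodes have distinct boundaries. In contrast, almost every teacher needs more than $m(d+1)$ examples if the inputs are selected from a fixed countable pool. To our knowledge, this is the first tight teaching dimension bound for a learner that trains its hidden layer. The construction places three-point finite differences on intersections of many teacher boundaries and combines them into a dual certificate.

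## 1 Introduction

Experiments on dataset distillation show that a few synthetic examples can stand in for a large training set (Wang et al., 2018), but it is not understood how few suffice for a neural network. The smallest number of examples that makes a given learner return a given model is the *teaching dimension* (Goldman & Kearns, 1995; Liu & Zhu, 2016). It is known for linear learners and some kernel learners, whose features are fixed in advance.

A learner that chooses its own features is harder to control. A ReLU student with three spare nodes can hide a bump between the training inputs, so no finite dataset determines its function. The regularizer has to exclude such students, and the dataset has to make it do so at every width.

We start from a device in Tian's (2020) analysis of student specialization. Take an input near one teacher boundary and away from all other boundaries, and add two displaced copies of it. The second difference over these three points cancels every node except the one whose boundary passes between them. Tian uses this to show that a student with small gradients has a node close to the teacher's.

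In this paper we use the same device to certify optimality under weight decay, and we add one ingredient: a single triple can serve many teacher nodes if it lies on the intersection of their boundaries. The result is that **a teacher in general position can be taught with a constant number of examples per node, and no fewer**.

This improves on earlier guarantees in three ways. **(1)** Tian's teacher-aware sample bound grows with the student width, the dimension and the inverse accuracy. With weight decay, ours depends on none of them. **(2)** Recovery theorems for weight decay assume orthogonal positive nodes (Akiyama & Suzuki, 2021) or an isometry condition on the data (Wang et al., 2022). We allow both signs and arbitrarily small angles, and we construct the data. **(3)** Our sample size is smaller than the number of teacher parameters by a factor of order $d$. We show that this is impossible with sampled inputs.

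## 2 Related Works

**Machine teaching.** Liu & Zhu (2016) determine the teaching dimension of regularized linear learners. For ridge regression, one or two examples suffice. Kumar et al. (2021) treat kernel perceptrons. We use the same notion of teaching an optimization-based learner, with the features also optimized.

**Dataset distillation.** Maalouf et al. (2023) and Chen et al. (2024) bound the size of distilled sets for kernel ridge regression. Our theorems give matching upper and lower bounds for two-layer ReLU regression with both layers trained.

**Identification from finite samples.** Xia & Xu (2025) construct a target-dependent finite set that distinguishes a shallow ReLU network from others with the same number of nodes. Stock & Gribonval (2023) study local identification of deep networks. Hidden bumps obstruct uniform recovery in larger classes (Berner et al., 2023). Our conclusion is global and covers all student widths at once.

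**Dual certificates.** Certificates for total variation minimization come from sparse recovery (de Castro & Gamboa, 2012; Duval & Peyré, 2015). They have been developed for ReLU networks by de Dios & Bruna (2020), Akiyama & Suzuki (2021), Wang et al. (2022) and Del Grande et al. (2026). Lemma 1 below is this standard argument. What is new is a certificate supported on $O(m)$ inputs. Putting one input on many boundaries is dual to the memorization constructions of Baum (1988) and Bubeck et al. (2020), which put one boundary through many inputs.

## 3 Mathematical Framework

**Notation.** Let $\sigma(z)=z_+=\max\{z,0\}$. The teacher is

$$f^*(x)=c^*+\sum_{j=1}^m a_j\,\sigma(h_j(x)),\qquad h_j(x)=w_j^*\cdot x+b_j^*,\qquad \|w_j^*\|=1,$$

with $x\in\mathbb R^d$ and $m\ge1$. Node $j$ has *boundary* $H_j=\{h_j=0\}$ and *sign* $\operatorname{sign}(a_j)$.

**Assumption 1.** All $a_j$ are nonzero, and the boundaries $H_j$ are distinct.

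Every teacher below satisfies this assumption. Let $E$ be the span of the normals $w_j^*$, and let $\rho=\dim E\le\min\{m,d\}$. Let $\kappa\le\rho$ be the largest integer such that every $\kappa$ of the normals are linearly independent. The teacher is in *general position* if $\kappa=\rho$. This holds for almost every choice of normals, and it places no condition on biases or output weights.

**Training objective.** A student of width $n$ and its weight decay penalty are

$$f(x)=c+\sum_{k=1}^n v_k\,\sigma(w_k\cdot x+b_k),\qquad R=\frac12\sum_{k=1}^n\big(v_k^2+\|w_k\|^2\big).$$

Fix examples $(z_l,y_l)_{l=1}^N$. For $\lambda>0$, a student is *optimal* if, among students of its width, it minimizes

$$J=\frac12\sum_{l=1}^N\big(f(z_l)-y_l\big)^2+\lambda R .$$

For $\lambda=0$, it is optimal if it minimizes $R$ among interpolating students of its width. Appendix D covers penalized hidden biases.

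**Definition 1 (Teaching).** A dataset *teaches $f^*$ to accuracy $\delta\ge0$* if, at every width $n\ge m$, an optimal student exists and every optimal student satisfies

$$|f(x)-f^*(x)|\le\delta(1+\|x\|)\quad\text{for all }x\in\mathbb R^d .$$

The smallest size of such a dataset is $\mathrm{TD}_\lambda^\delta(f^*)$. For exact teaching, $\delta=0$, we write $\mathrm{TD}_\lambda(f^*)$.

**Definition 2 (Certificate).** Given inputs $z_l$ and reals $p_l$ with $\sum_l p_l=0$, define

$$\eta(h)=\sum_l p_l\,\sigma(h(z_l))\qquad\text{for }h(x)=w\cdot x+b .$$

These form a *certificate* if:

1. $\eta(h_j)=\eta(-h_j)=\operatorname{sign}(a_j)$ for every $j$;
2. $|\eta(h)|<\|w\|$ whenever $w\ne0$ and $h$ is not a multiple of any $h_j$.

**Lemma 1 (Certificates teach).** If there is a certificate on $N$ inputs, then $\mathrm{TD}_\lambda(f^*)\le N+2m+1$ for every $\lambda\ge0$.

**Remark.** The inputs do not depend on $\lambda$. The labels are $f^*(z_l)+\lambda p_l$, so at $\lambda=0$ they are the teacher's own outputs.

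**Probes.** A *probe* with center $x$ and direction $u$ consists of the inputs $x$ and $x\pm\epsilon u$. Since $|\alpha+\beta|+|\alpha-\beta|=2\max\{|\alpha|,|\beta|\}$, the response of a node to a probe is

$$\frac{\sigma(h(x+\epsilon u))+\sigma(h(x-\epsilon u))-2\sigma(h(x))}{\epsilon}=\Big(|w\cdot u|-\frac{|h(x)|}{\epsilon}\Big)_+ .\tag{1}$$

The response is $|w\cdot u|$ if the node's boundary passes through $x$. It is zero if the boundary misses the probe.

## 4 Simple Example: One Teacher Node per Probe

We first give each teacher node its own probes. This needs no general position.

**Theorem 1 (Exact teaching, any teacher).** For every teacher and every $\lambda\ge0$,

$$\mathrm{TD}_\lambda(f^*)\le 6m\rho+2m+1 .$$

*Proof sketch.* Work inside $E$. Place $2\rho$ random centers on each $H_j$, with direction $w_j^*/(2\rho)$, and add the responses (1) with the signs of the teacher nodes. Teacher node $j$ collects a total of $\operatorname{sign}(a_j)$. Any other hyperplane contains at most $\rho$ centers, and these give a unit-norm node at most $1/2$. A hyperplane very near $H_j$ may still cross all the probes of node $j$. Tilting it gains response at a bounded rate, while leaving the centers loses response at rate $1/\epsilon$. For small $\epsilon$, the sum is therefore a certificate. Appendix B gives the full proof.

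## 5 Main Theorems

When $m\ge d$, Theorem 1 uses as many examples as there are parameters, up to a constant. Sharing probes removes the factor $\rho$. All proofs for this section are in Appendix C.

### 5.1 Upper Bounds

**Theorem 2 (Exact teaching with linearly many examples).** There is an absolute constant $C$ such that, for every teacher and every $\lambda\ge0$,

$$\mathrm{TD}_\lambda(f^*)\le C\,m\,\frac{\rho}{\kappa}.$$

In particular, $\mathrm{TD}_\lambda(f^*)\le Cm$ for every teacher in general position.

*Proof sketch.* Each node still receives $O(\rho)$ probes, but now a center typically lies on order $\kappa$ boundaries. The direction of a probe must correlate with all the normals it serves. At the same time, no unit vector may collect too much from $O(\rho)$ probes.

If many normals lie in one spherical cap, we use the center of the cap as the direction. Otherwise the normals split into well-separated groups. We then draw a Gaussian direction and serve a highly correlated member of each group. This selection gains a factor of order $\sqrt{\log(m/\kappa)}$, which offsets what a competing node gains by choosing its best probes. Finally, we thin the assignments so that two nodes share few probes, and we use one private probe per node to make its total exactly one.

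**Corollary 1 (Approximate teaching, any teacher).** For every teacher, every $\lambda\ge0$ and every $\delta>0$, we have $\mathrm{TD}^\delta_\lambda(f^*)\le Cm$. This holds even without Assumption 1.

### 5.2 Lower Bounds

**Theorem 3 (One example per node is necessary).** For every teacher there is $\delta_0>0$ such that $\mathrm{TD}^\delta_\lambda(f^*)\ge m+1$ for all $\lambda\ge0$ and $0\le\delta<\delta_0$.

Thus the exact teaching dimension is $\Theta(m)$ in general position. At all sufficiently small positive accuracies, it is $\Theta(m)$ for every teacher.

**Theorem 4 (Selected inputs need the full parameter count).** Fix $\lambda\ge0$ and a countable pool $\mathcal P\subset\mathbb R^d$. For almost every teacher with $m$ nodes, every exact teaching set with inputs in $\mathcal P$ has at least $m(d+1)+1$ examples, whatever its labels.

## 6 Discussions

**Synthesis versus selection.** Theorem 4 applies to a random sample of any size, even if we then choose a subset and relabel it with full knowledge of the teacher. Together with Theorem 2, it shows that synthesizing inputs saves a factor of order at least $d$ over selecting them.

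**Specialization at every width.** On our exact teaching sets, every node of an optimal student either has a teacher boundary or has $v_k=0$ and $w_k=0$. Widening the student does not change the learned function.

**Two kinds of augmentation.** Tian (2020) displaces inputs either along teacher normals or along directions chosen without reference to the teacher. Theorem 2 uses both principles: normals handle clustered nodes, and Gaussian directions handle scattered ones.

**Scope.** The theorems concern global optima and do not show that gradient descent reaches them. The probe length $\epsilon$ can be very small, so we claim no uniform robustness to noise. The constant $C$ is large and unoptimized, and Theorem 1 gives the better number in moderate dimension.

## 7 Conclusion and Future Work

For two-layer ReLU networks trained with weight decay, the number of examples needed to teach a network in general position is proportional to its number of nodes. The same holds for every teacher at small positive accuracy. We do not determine the exact teaching dimension when the normals are highly dependent. There it lies between $m+1$ and $O(m\rho/\kappa)$. Other open directions are deeper students and teaching sets on which gradient descent provably succeeds.

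## References

- S. Akiyama and T. Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. ICML, 2021.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
- E. Baum. On the capabilities of multilayer perceptrons. Journal of Complexity, 1988.
- J. Berner, P. Grohs and F. Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. ICLR, 2023.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. NeurIPS, 2020.
- Y. Chen, W. Huang and T.-W. Weng. Provable and efficient dataset distillation for kernel ridge regression. NeurIPS, 2024.
- Y. de Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. J. Math. Anal. Appl., 2012.
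- J. de Dios and J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
- L. Del Grande, C. Brune and M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
- V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. Found. Comput. Math., 2015.
- S. Goldman and M. Kearns. On the complexity of teaching. JCSS, 1995.
- A. Kumar, H. Zhang, A. Singla and Y. Chen. The teaching dimension of kernel perceptron. AISTATS, 2021.
- J. Liu and X. Zhu. The teaching dimension of linear learners. JMLR, 2016.
- A. Maalouf, M. Tukan, N. Loo, R. Hasani, M. Lechner and D. Rus. On the size and approximation error of distilled sets. NeurIPS, 2023.
- D. Slepian. The one-sided barrier problem for Gaussian noise. Bell System Technical Journal, 1962.
- P. Stock and R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. Constructive Approximation, 2023.
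- Y. Tian. Student specialization in deep rectified networks with finite width and input dimension. ICML, 2020. arXiv:1909.13458.
- T. Wang, J.-Y. Zhu, A. Torralba and A. Efros. Dataset distillation. arXiv:1811.10959, 2018.
- Y. Wang, Y. Hua, E. Candès and M. Pilanci. Overparameterized ReLU neural networks learn the simplest models: neural isometry and exact recovery. arXiv:2209.15265, 2022.
- Y. Xia and Z. Xu. Finite samples for shallow neural networks. arXiv:2503.12744, 2025.

---

# Supplementary Materials

## A Mathematical Framework

### A.1 Lemma 1

*Proof.* Let $\mathcal F$ be the span of the constant function and the $2m$ functions $\sigma(\pm h_j)$. Point evaluations span the dual of $\mathcal F$, so there are at most $2m+1$ points whose values determine an element of $\mathcal F$. Append these points to the certificate with coefficients $p_l=0$. Label every input by $y_l=f^*(z_l)+\lambda p_l$.

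Definition 2 and positive homogeneity give $|\eta(h)|\le\|w\|$ for all $h$. The case $w=0$ uses $\sum_l p_l=0$. Hence every student satisfies

$$\sum_l p_l f(z_l)=\sum_k v_k\,\eta(w_k\cdot x+b_k)\le\sum_k|v_k|\,\|w_k\|\le R.\tag{2}$$

For the teacher, $\sum_l p_l f^*(z_l)=\sum_j|a_j|=:R^*$. By rescaling nodes and padding with zero nodes, we can represent $f^*$ with penalty $R^*$ at every width $n\ge m$.

If $\lambda=0$, then (2) shows that every interpolating student has $R\ge R^*$. If $\lambda>0$, let $J^*$ be the objective value of the representation just described. Expanding the squares gives

$$J-J^*=\frac12\sum_l\big(f(z_l)-f^*(z_l)\big)^2+\lambda\Big(R-\sum_l p_l f(z_l)\Big),$$

and both terms are nonnegative.

In either case the teacher's representation is optimal. Moreover, every optimal student agrees with $f^*$ on the inputs and attains equality in (2). Equality forces $|v_k|=\|w_k\|$. It also forces $w_k\cdot x+b_k$ to be a multiple of some $h_j$ whenever $w_k\ne0$. Thus $f\in\mathcal F$, and agreement on the appended points gives $f=f^*$. ∎

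## B From Probes to Certificates

**Definition 3 (Design).** A *design with overlap $t$* is a finite list of pairs $(S_i,u_i)$. Each $u_i$ lies in $E$, and each $S_i$ is a nonempty set of teacher nodes with a common sign $s_i$. We require:

- **(D1)** For every node $j$, $\ \sum_{i:\,j\in S_i}|w_j^*\cdot u_i|=1$.
- **(D2)** Every $|S_i|\le\max\{1,\kappa/2\}$, and any two distinct nodes lie together in at most $t$ of the sets.
- **(D3)** For every $w\in E$ and every set $I$ of at most $t+\rho$ indices with a common sign, $\ \sum_{i\in I}|w\cdot u_i|\le\|w\|/2$.

In this appendix, hyperplanes are affine hyperplanes of $E$, and $H_j$ stands for $H_j\cap E$. Put $A_i=\bigcap_{j\in S_i}H_j$. This flat is nonempty because the normals in $S_i$ are linearly independent. Centers are counted with multiplicity.

### B.1 Lemma 2

**Lemma 2 (Only teacher boundaries contain many centers).** For any design, there are centers $x_i\in A_i$ such that:

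- **(a)** $x_i\in H_j$ if and only if $j\in S_i$;
- **(b)** if more than $t+\rho$ centers lie in a hyperplane, then their affine hull is some $H_j$.

*Proof.* Draw the $x_i$ independently, each with a density on $A_i$. If $A_i$ is a point, take that point. We use the fact that an affine function vanishes on $A_i$ exactly when it is a linear combination of the $h_j$ with $j\in S_i$.

For (a), let $j\notin S_i$. Then $A_i\not\subset H_j$. If $|S_i|=1$, this is Assumption 1. If $|S_i|\ge2$, it follows from linear independence, since $|S_i|+1\le\kappa$. So $x_i\notin H_j$ almost surely.

Almost surely, the following also holds for every index set $I$ and every $i\notin I$: if $x_i$ lies in the affine hull of $\{x_{i'}:i'\in I\}$, then all of $A_i$ does. Fix centers with this property and property (a).

Let $H=\{h=0\}$ be a hyperplane that is not a teacher boundary. We count the centers in $H$ in two classes.

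*Centers with $A_i\not\subset H$.* None of these lies in the affine hull of the others, because that hull is contained in $H$. They are therefore affinely independent, and there are at most $\rho$ of them.

*Centers with $A_i\subset H$.* For each such $i$, the function $h$ is a combination of the $h_j$ with $j\in S_i$. At least two coefficients are nonzero, since $H$ is not a teacher boundary. For two such indices we have $|S_i\cup S_{i'}|\le\kappa$, so the two combinations coincide. All these sets therefore contain one common pair of nodes. By (D2), there are at most $t$ of them.

Hence $H$ contains at most $t+\rho$ centers. Now suppose that more than $t+\rho$ centers lie in a hyperplane. That hyperplane must be some $H_j$. If their affine hull were smaller than $H_j$, it would lie in infinitely many hyperplanes. One of those would not be a teacher boundary, which is a contradiction. ∎

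### B.2 Lemma 3

**Lemma 3 (Designs give certificates).** A design with $M$ pairs yields a certificate on at most $3M$ inputs.

*Proof.* Take the centers from Lemma 2. Give the inputs $x_i\pm\epsilon u_i$ the coefficient $s_i/\epsilon$, and give $x_i$ the coefficient $-2s_i/\epsilon$. The coefficients sum to zero. By (1),

$$\eta(h)=\sum_i s_i\Big(|w\cdot u_i|-\frac{|h(x_i)|}{\epsilon}\Big)_+ .$$

Let $U=\sum_i\|u_i\|$. There are finitely many sets of centers, so there are constants $\gamma,K>0$ with the following properties for every $h=w\cdot x+b$ with $w\in E$ and $\|w\|=1$.

1. If $\{x_i:i\in I\}$ affinely spans $E$, then $\max_{i\in I}|h(x_i)|\ge\gamma$. This holds because the maximum is a norm on affine functions on $E$.
2. If $\{x_i:i\in I\}$ affinely spans $H_j$, then $\min_\pm\|w\pm w_j^*\|\le K\max_{i\in I}|h(x_i)|$. Indeed, the differences of these centers span $E\cap(w_j^*)^\perp$. The component $w^\perp$ of $w$ in that space is thus bounded by a constant times the maximum, and $\min_\pm\|w\pm w_j^*\|\le\sqrt2\,\|w^\perp\|$.

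By Lemma 2(a), we may shrink $\gamma$ so that also $|h_j(x_i)|\ge\gamma$ whenever $j\notin S_i$. Fix $\epsilon>0$ with $\epsilon U<\min\{\gamma,1/K\}$.

For $h=\pm h_j$, only the probes with $j\in S_i$ respond. By (D1), $\eta(\pm h_j)=\operatorname{sign}(a_j)$.

Next, let $h$ have unit normal $w\in E$ and differ from every $\pm h_j$. Let

$$I=\{i:\ |h(x_i)|<\epsilon|w\cdot u_i|\}$$

be the set of probes with nonzero response.

**Case 1: $|I|\le t+\rho$.** By (D3), the positive probes contribute a number in $[0,1/2]$ and the negative probes a number in $[-1/2,0]$. So $|\eta(h)|\le1/2$.

**Case 2: $|I|>t+\rho$.** Put $\Delta=\max_{i\in I}|h(x_i)|$. Since $\Delta<\epsilon U<\gamma$, property 1 shows that these centers lie in a hyperplane. By Lemma 2, they affinely span some $H_j$, and $j\in S_i$ for every $i\in I$. We have $\Delta>0$ because $h\ne\pm h_j$. Property 2 and (D1) now give

$$|\eta(h)|=\sum_{i\in I}\Big(|w\cdot u_i|-\frac{|h(x_i)|}{\epsilon}\Big)\le\sum_{i\in I}|w_j^*\cdot u_i|+KU\Delta-\frac{\Delta}{\epsilon}<1 .$$

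By homogeneity, Definition 2 holds for all $w\in E$. If $w\notin E$, then $\eta$ depends on $w$ only through its projection $P_Ew$, since all inputs lie in $E$. Therefore $|\eta(h)|\le\|P_Ew\|<\|w\|$. ∎

### B.3 Theorem 1

*Proof.* For each node $j$, take $2\rho$ copies of the pair $(\{j\},\,w_j^*/(2\rho))$. This is a design with overlap $0$ and $2m\rho$ pairs. Apply Lemmas 3 and 1. ∎

## C Main Theorems

Fix the parameters

$$t=100\rho,\qquad B=2100\rho,\qquad q=20000\rho,\qquad r=6q^2/t=2.4\cdot10^7\rho .$$

### C.1 Lemma 4

We use the inequality of Slepian (1962). If $X$ and $Y$ are centered Gaussian vectors with $\mathbb EX_i^2=\mathbb EY_i^2$ and $\mathbb EX_iX_j\le\mathbb EY_iY_j$ for all $i,j$, then $\Pr[\max_i X_i\ge a]\ge\Pr[\max_i Y_i\ge a]$ for every $a$.

**Lemma 4 (Separated normals).** Let $s\ge0$ be an integer, and let $G$ be a set of $2^s$ unit vectors with pairwise inner products at most $1/2$. If $u\sim\mathcal N(0,I/(s+1))$, then

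$$\Pr\Big[\max_{w\in G}|w\cdot u|\ge\tfrac12\Big]\ge\tfrac1{18}.$$

*Proof.* Let $Z_0,\dots,Z_{2^s}$ be independent standard normals. Compare the variables $\sqrt{s+1}\,w\cdot u$ with $(Z_0+Z_i)/\sqrt2$. By Slepian's inequality, the probability is at least

$$\Pr[Z_0\ge0]\cdot\Pr\Big[\max_{i\ge1}Z_i\ge\sqrt{(s+1)/2}\Big].$$

For $a\ge0$, the inequality $(a+y)^2/2\le a^2+y^2$ gives $\Pr[Z_1\ge a]\ge e^{-a^2}/4$. So each $Z_i$ passes the threshold with probability at least $2^{-s}/8$. The product above is therefore at least $\frac12(1-e^{-1/8})\ge\frac1{18}$. ∎

### C.2 Lemma 5

**Lemma 5 (Shared directions).** Let $V$ be a set of teacher nodes, and let $1\le k\le\rho$ be an integer. There are at most $12004\,r\,(|V|/k+1)$ pairs $(S_i,u_i)$, with $S_i\subset V$, $|S_i|\le2k$ and $u_i\in E$, such that:

- **(a)** each $j\in V$ lies in exactly $r$ of the sets, and $|w_j^*\cdot u_i|\ge1/2$ whenever $j\in S_i$;
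- **(b)** $\sum_{i\in I}|w\cdot u_i|\le B\|w\|$ for all $w\in E$ and all $I$ with $|I|\le t+\rho$.

*Proof.* For each integer $s\ge0$ with $2^{s+1}k<|V|$, draw a pool of $12000\cdot2^s r$ vectors from $\mathcal N(0,I_E/(s+1))$. Also draw a final pool of $12000\,r$ vectors from $\mathcal N(0,I_E)$. All draws are independent.

**Construction.** Call a node *active* while it lies in fewer than $r$ of the sets produced so far. Call two nodes *close* if their normals have absolute inner product at least $1/2$. Each node is close to itself.

We run one stage for each $s$, in decreasing order. Stage $s$ begins with at most $2^{s+2}k$ active nodes and continues while more than $2^{s+1}k$ are active. Each step is of one of two kinds.

- If some active node $j$ is close to at least $k$ active nodes, output $k$ of those nodes with the direction $w_j^*$.
- Otherwise, form $k$ disjoint groups, each consisting of $2^s$ active nodes no two of which are close. Then reveal the next vector $u$ of pool $s$. From each group that has one, select a node $j$ with $|w_j^*\cdot u|\ge1/2$. Output the selected set with the direction $u$.

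The groups exist for the following reason. From any $2^sk$ active nodes, a greedy choice yields one group, since each choice excludes fewer than $k$ nodes. Removing up to $k$ groups from more than $2^{s+1}k$ nodes always leaves more than $2^sk$.

After the stages, at most $2k$ nodes are active. For each vector $u$ of the final pool in turn, output $u$ together with all currently active nodes satisfying $|w_j^*\cdot u|\ge1/2$.

**The pools suffice.** In a step of the second kind, the selected set has size at most $k$. By Lemma 4, its conditional expected size is at least $k/18$. So it has size at least $k/36$ with conditional probability at least $1/36$. Call this event a success.

The sets produced in stage $s$ have total size at most $2^{s+2}kr$. The stage therefore has at most $144\cdot2^sr$ successes and at most $4\cdot2^sr$ steps of the first kind. A binomial variable with $12000\cdot 2^s r$ trials and parameter $1/36$ has mean above $333\cdot2^sr$. By stochastic domination and the Chernoff bound, pool $s$ runs out with probability at most $e^{-40\cdot2^sr}$.

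A vector of the final pool passes the threshold for a given node with probability more than $1/2$. So some node remains active at the end with probability at most $2k\,e^{-750r}$.

These failure probabilities sum to less than $1/4$. Outside these events, (a) holds. The bound on the number of pairs follows from $\sum_s2^s\le|V|/k$.

**No vector collects too much.** For a fixed unit vector $w\in E$, put

$$Z(w)=\sum_u\big(|w\cdot u|-10\big)_+ ,$$

where the sum runs over all pool vectors, used or not. If $X\sim\mathcal N(0,1/(s+1))$ and $a=10(s+1)$, then

$$\mathbb E\,e^{(|X|-10)_+}\le1+\mathbb E\,e^{a(|X|-10)}\le1+2e^{-50(s+1)} .$$

By independence,

$$\log\mathbb E\,e^{Z(w)}\le24000\,r\Big(e^{-50}+\sum_{s\ge0}2^se^{-50(s+1)}\Big)\le72000\,r\,e^{-50}\le\rho .$$

Markov's inequality gives $\Pr[Z(w)\ge4\rho]\le e^{-3\rho}$. Take a $1/2$-net of the unit sphere of $E$ with at most $5^\rho$ points. Since $5e^{-3}<1/4$, with probability more than $3/4$ we have $Z(w)<4\rho$ at every net point.

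Fix an outcome for which both this and (a) hold. The directions that do not come from a pool are unit vectors. So for every net point $w$ and every $I$ with $|I|\le t+\rho=101\rho$,

$$\sum_{i\in I}|w\cdot u_i|\le10|I|+Z(w)\le1014\rho .$$

The left side is a seminorm in $w$, so its maximum on the sphere is at most twice its maximum on the net. Since $2028\rho\le B$, this proves (b). ∎

### C.3 Theorem 2

*Proof.* If $\kappa\le3$, Theorem 1 suffices. Otherwise put $k=\lfloor\kappa/4\rfloor$, so that $k\ge\kappa/8$ and $2k\le\kappa/2$. We treat the positive and the negative nodes separately. Let $V$ be one of these two classes, and take the pairs given by Lemma 5.

**Step 1: Reduce the overlap.** Let $T_j=\{i:j\in S_i\}$, so $|T_j|=r$. Going through the nodes in order, we choose $Q_j\subset T_j$ of size $q$ such that $|Q_j\cap Q_{j'}|\le t$ for all earlier $j'$.

To see that this is possible, choose $Q_j$ uniformly at random. For a fixed earlier $j'$,

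$$\Pr\big[|Q_j\cap Q_{j'}|\ge t\big]\le\binom qt\Big(\frac qr\Big)^t\le\Big(\frac{eq^2}{tr}\Big)^t=\Big(\frac e6\Big)^t\le2^{-100\rho}.$$

At most $2kr\le2\rho r$ nodes share any set with $j$, and $2\rho r\cdot2^{-100\rho}<1$. So a valid $Q_j$ exists.

**Step 2: Equalize the totals.** Put $\beta=B/(t+\rho)$ and fix $j$. By Lemma 5(b), fewer than $t+\rho$ indices have $|w_j^*\cdot u_i|>\beta$. Remove them from $Q_j$. The remaining values $|w_j^*\cdot u_i|$ lie in $[1/2,\beta]$, and their sum is at least $(q-t-\rho)/2\ge4B$.

List the remaining indices in any order, and let $Q_j'$ be the longest initial segment whose sum is at most $4B$. The deficit

$$\beta_j=4B-\sum_{i\in Q_j'}|w_j^*\cdot u_i|$$

then lies in $[0,\beta]$.

**Step 3: Form the design.** Replace each $S_i$ by $\{j:i\in Q'_j\}$ and discard the empty sets. Add the private pair $(\{j\},\beta_jw_j^*)$ for each $j$. Finally, divide every direction by $4B$.

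Step 2 gives (D1). Step 1 and $2k\le\kappa/2$ give (D2). Before the division, any $t+\rho$ pairs contribute at most $B\|w\|$ through the original directions and at most $(t+\rho)\beta\|w\|=B\|w\|$ through the private ones. After the division, this is (D3).

Together, the two sign classes form a design with overlap $t$. Its number of pairs is at most

$$12004\,r\,(m/k+2)+m=O(m\rho/\kappa),$$

where we used $r=O(\rho)$ and $\kappa\le\min\{m,\rho\}$. Lemmas 3 and 1 complete the proof. ∎

### C.4 Corollary 1

*Proof.* Teachers that satisfy Assumption 1 and have $\kappa=\rho=\min\{m,d\}$ are dense in parameter space. Since $\sigma$ is Lipschitz, one of them, say $f'$, satisfies $|f'(x)-f^*(x)|\le\delta(1+\|x\|)$ for all $x$. Teach $f'$ exactly using Theorem 2. ∎

### C.5 Theorem 3

The first half of the proof is the usual sparsity argument for convex neural networks (see Bach, 2017). The second half is Tian's three-point argument.

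*Proof.* Suppose that a dataset has $N\le m$ examples and admits an optimal student of width $m$. If $N=0$, a constant student is optimal. Otherwise, take an optimal student with the fewest nonconstant terms and write it as

$$f=c+\sum_{k=1}^M\alpha_k\,\sigma(g_k),$$

where $\alpha_k\ne0$ and each affine function $g_k$ has a unit normal. By optimality under rescaling, its penalty is $\sum_k|\alpha_k|$.

Suppose that $M\ge N$. Then some nontrivial combination $\gamma_0+\sum_k\gamma_k\sigma(g_k)$ vanishes on the inputs, and some $\gamma_k$ with $k\ge1$ is nonzero. Adding $\tau$ times this combination preserves all fitted values. The penalty $\sum_k|\alpha_k+\tau\gamma_k|$ is affine in $\tau$ until a coefficient vanishes, and its slope is zero by optimality. We can thus move $\tau$ until a coefficient vanishes while staying optimal. This contradicts the choice of $f$. So in all cases some optimal student has at most $m-1$ nonconstant terms.

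Now fix a line, depending only on the teacher, that crosses the $m$ boundaries transversally at distinct points. Along it, $f^*$ has $m$ kinks. Place disjoint short intervals centered at these kinks. On each interval, the second difference of $f^*$ over the endpoints and the midpoint has absolute value at least some $\mu>0$.

A student with at most $m-1$ nonconstant terms is affine on one of these intervals, so its second difference there is zero. It therefore differs from $f^*$ by at least $\mu/4$ at one of these $3m$ points. If $D$ is the largest norm of these points, then $\delta_0=\mu/(4(1+D))$ works. ∎

### C.6 Theorem 4

We use three standard facts about semialgebraic sets (Bochnak et al., 1998, Chapter 2). They are closed under real quantifiers. Projection does not increase dimension. A set with a finite-to-one projection to $\mathbb R^N$ has dimension at most $N$.

*Proof.* The normalized teacher parameters $\theta=(c^*,(a_j,w_j^*,b_j^*)_j)$ form a semialgebraic manifold of dimension $m(d+1)+1$. Each function has only finitely many such representations. Indeed, its nondifferentiability set determines the boundaries and its gradient jumps determine the $a_j$. Once the order and orientations of the nodes are chosen, $c^*$ is determined too.

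Fix $N\le m(d+1)$ inputs. Consider the pairs $(y,\theta)$ for which the labels $y\in\mathbb R^N$ admit an optimal student of width $m$ and all such students compute the teacher $\theta$. These pairs form a semialgebraic set, and each $y$ occurs with finitely many $\theta$. So the set has dimension at most $N$, and its projection to the teacher parameters has measure zero.

There are only countably many finite lists of inputs from $\mathcal P$. The union of the corresponding null sets is null. ∎

## D Penalized Hidden Biases

Theorem 2 also holds, with a different absolute constant, for the penalty $\frac12\sum_k(v_k^2+\|w_k\|^2+b_k^2)$. The output bias remains free.

Rescale the teacher so that $\|(w_j^*,b_j^*)\|=1$, and regard it as a bias-free network with inputs $(x,\xi)\in\mathbb R^{d+1}$. Our construction uses only two facts: the normals lie in a subspace of known dimension, and every $\kappa$ of them are independent. We can therefore run it in $E\times\mathbb R$, with $\rho+1$ in place of $\rho$ and the same $\kappa$.

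Each flat $A_i$ contains a point with $\xi=1$, so its random center has $\xi\ne0$ almost surely. For small $\epsilon$, the three points of each probe have the same sign of $\xi$. If this sign is negative, negate all three points. By (1), this leaves the response of every bias-free node unchanged.

Now replace each point $(x,\xi)$, with coefficient $p$, by the input $x/\xi$ with coefficient $p\xi$. We have

$$p\,\sigma(w\cdot x+b\xi)=p\xi\,\sigma(w\cdot x/\xi+b),$$

and the new coefficients sum to zero within each probe. This gives a certificate with $\|(w,b)\|$ in place of $\|w\|$. The proofs of Lemma 1 and Theorem 3 apply with the same substitution. So the teaching dimension in general position is again $\Theta(m)$.
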